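# A Sharp Converse to the Continuity of the Optimal Value Function under the Mangasarian-Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs with $k$ parameters, $n$ variables, $m$ inequalities and $p$ equalities, having jointly $C^r$ data ($r\ge1$) and nonempty, locally uniformly compact feasible regions. If the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds at some solution for each parameter value, the optimal value is known to be continuous and calm from above. If it holds at all solutions, the optimal value is locally Lipschitz. We prove that every function with the respective property arises in this way if and only if $r$ is finite, $n-p>kr+1$ and $m\ge k+1$. For $n-p\ge2$ we also obtain sharp bounds on the Hausdorff dimension of the sets where the optimal value has upward kinks.

## 1. Introduction

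Much is known about the regularity that MFCQ gives to an optimal value function. Gauvin and Tolle [11] obtained continuity under right-hand side perturbations when MFCQ holds at one solution. Fiacco [7] and Gauvin and Dubeau [10] did so for general perturbations. The directional estimates in [8], [10] and [11] bound the rate at which the optimal value can increase; see [1] for a recent treatment of calmness from above. When every solution satisfies MFCQ, the optimal value is locally Lipschitz [10]. Stronger conclusions hold for almost all parameter values if the perturbations are rich enough and the data are sufficiently smooth [16] or semialgebraic [5].

Converse results have been obtained in other settings. Rockafellar [15] characterized maxima of $C^2$ functions over a fixed compact index set. Yomdin [18] studied representability by smooth families, and the use of Sard-type theorems to obstruct such representations goes back to his work. Bolte, Le, Pauwels and Vaiter [2] described the value functions of polynomial bilevel programs. We know of no published converse to the theorems of [7] and [10].

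Our purpose is to decide when the conclusions of those theorems can be improved for the problem

$$\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g(x,\varepsilon)\ge0,\quad h(x,\varepsilon)=0,\quad x\in E^n. \tag*{$P(\varepsilon)$}$$

Here $\varepsilon$ ranges over a nonempty open set $\Omega\subseteq E^k$, and $g$ and $h$ have $m$ and $p$ components. The feasible regions are nonempty and locally uniformly compact, and the data are $C^r$ in $(x,\varepsilon)$, with $r\ge 1$. Without smoothness in $\varepsilon$ the question would be trivial, since any continuous function of $\varepsilon$ could serve as the objective.

The answer depends on the condition

$$r<\infty,\qquad n-p>kr+1,\qquad m\ge k+1. \tag{1}$$

If (1) holds, MFCQ at some solution for each $\varepsilon$ produces exactly the continuous functions that are everywhere calm from above. MFCQ at all solutions then produces exactly the locally Lipschitz functions. If (1) fails, a Baire-typical 1-Lipschitz function is not produced on any open set, under either hypothesis (Theorem 4.3). For example, with one parameter and $C^2$ data, four variables and two inequalities give every Lipschitz function. Three variables do not, however many constraints are used.

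The obstruction is quantitative. For $n-p\ge2$ and finite $r$, MFCQ at all solutions makes the optimal value strictly differentiable outside a set of dimension at most $\min\{k,\;k-1+(n-p-1)/r\}$, and this bound is best possible (Theorem 4.4). No richness of the perturbations is assumed.

The constructions adapt the singular maps of Whitney [17] and Kaufman [12]. The lower bound uses the refinements of Sard's theorem due to Federer [6] and Moreira [13].

## 2. Notation and Preliminaries

Write $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$ for the feasible region, solution set and optimal value of $P(\varepsilon)$. Let $1\le r\le\infty$. For finite nonintegral $r$, the class $C^r$ consists of the $C^{\lfloor r\rfloor}$ functions whose derivatives of order $\lfloor r\rfloor$ are locally Hölder with exponent $r-\lfloor r\rfloor$.

We call $P$ a *$C^r$ program* if $f,g,h$ are $C^r$ on $E^n\times\Omega$, each $R(\varepsilon)$ is nonempty, and every point of $\Omega$ has a neighborhood over which the sets $R(\varepsilon)$ have bounded union.

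MFCQ holds at $x\in R(\varepsilon)$ if the rows of $\nabla_xh$ are independent and some $\tilde y$ satisfies $\nabla_xh\,\tilde y=0$ and $\nabla_xg_i\,\tilde y>0$ for all active $i$.

**Definition 2.1:** A $C^r$ program is *weakly qualified* if, for each $\varepsilon\in\Omega$, MFCQ holds at some point of $S(\varepsilon)$. It is *fully qualified* if, for each $\varepsilon\in\Omega$, MFCQ holds at every point of $S(\varepsilon)$.

**Definition 2.2:** Let $\varphi:\Omega\to E^1$.

(i) $\varphi$ is *calm from above* at $\varepsilon$ if $\limsup_{w\to0}[\varphi(\varepsilon+w)-\varphi(\varepsilon)]/|w|<\infty$.

(ii) A vector $\xi$ is a *supergradient* at $\varepsilon$ if
$$\varphi(\varepsilon+w)\le\varphi(\varepsilon)+\xi\cdot w+o(|w|). \tag{2}$$

(iii) For $1\le j\le k$, the *kink set* $K_j(\varphi)$ consists of the points $\varepsilon$ at which no $\xi$ satisfies (2), even with $w$ restricted to some linear subspace of dimension $k-j+1$.

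Thus $K_1(\varphi)$ is the set of points without a supergradient. For $\varphi=|\varepsilon_1|+\dots+|\varepsilon_j|$, the set $K_j(\varphi)$ is the subspace $\varepsilon_1=\dots=\varepsilon_j=0$.

Let $\mathcal L=f-\lambda\cdot g-\mu\cdot h$. At a solution $x$ satisfying MFCQ, the multiplier set
$$\Lambda(x,\varepsilon)=\{(\lambda,\mu):\lambda\ge0,\ \lambda\cdot g=0,\ \nabla_x\mathcal L=0\}$$
is a nonempty compact polyhedron [9]. So is
$$\Gamma(x,\varepsilon)=\{\nabla_\varepsilon\mathcal L:(\lambda,\mu)\in\Lambda(x,\varepsilon)\}.$$
The next estimate is essentially that of [8] and [10]. We include a proof because we need it uniformly in the direction.

**Lemma 2.3:** If MFCQ holds at $x\in S(\varepsilon)$, then
$$f^*(\varepsilon+w)\le f^*(\varepsilon)+\max_{\gamma\in\Gamma(x,\varepsilon)}\gamma\cdot w+o(|w|).$$

*Proof:* It suffices to consider sequences $w_l=s_lv_l$, with $s_l\downarrow0$ and unit vectors $v_l\to v$. Consider the linear program
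$$\min_y\ \nabla_xf\,y+\nabla_\varepsilon f\,v\quad\text{s.t.}\quad \nabla_xg_i\,y+\nabla_\varepsilon g_i\,v\ge0\ \ (i\text{ active}),\quad \nabla_xh\,y+\nabla_\varepsilon h\,v=0. \tag{3}$$
By duality it has a solution $y$, with value $\max_\Gamma\gamma\cdot v$.

Fix $\delta>0$. The implicit function theorem gives points $x_l=x+s_l(y+\delta\tilde y)+o(s_l)$ with $h(x_l,\varepsilon+w_l)=0$. They are feasible for large $l$, because $y+\delta\tilde y$ satisfies the inequalities in (3) strictly. Hence
$$\limsup_l\,[f^*(\varepsilon+w_l)-f^*(\varepsilon)]/s_l\le\max_\Gamma\gamma\cdot v+\delta\,\nabla_xf\,\tilde y .$$
Let $\delta\to0$. ∎

The following two lemmas are quoted. Calmness in the first is immediate from Lemma 2.3.

**Lemma 2.4:**

(i) For a weakly qualified program, $f^*$ is continuous [7, Corollary 4.3] and everywhere calm from above.

(ii) For a fully qualified program, $f^*$ is locally Lipschitz, and its Clarke generalized gradient at $\varepsilon$ lies in the closed convex hull of $\bigcup_{x\in S(\varepsilon)}\Gamma(x,\varepsilon)$ [10].

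We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure.

**Lemma 2.5** ([6, 3.4.3] for integral $r$; [13] in general)**:** Let $\pi$ be a $C^r$ map, $1\le r<\infty$, from an open subset of $E^N$ to $E^k$. Let $\nu$ be an integer with $0\le\nu<\min(N,k)$. Then the image of $\{\operatorname{rank}\nabla\pi\le\nu\}$ is null for $\mathcal H^{\nu+(N-\nu)/r}$.

## 3. Functions Attained by $\hat f^*(\varepsilon)$

We begin with problems having a linear objective and no equalities:
$$\min_{z,t}\ t\quad\text{s.t.}\quad \hat g(z,t,\varepsilon)\ge0,\quad (z,t)\in E^d\times E^1. \tag*{$\hat P(\varepsilon)$}$$
Denote the optimal value by $\hat f^*(\varepsilon)$, and let $Q=[0,1]^d$, with $d\ge1$.

The epigraph of a Lipschitz function is a union of translates of one cone with $k+1$ facets. We use the facets as constraints and let $z$ move the apex. The apex must depend smoothly on $z$, visit the prescribed part of the graph, and never pass below the graph.

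Call a nonempty compact set $A\subset E^k$ *self-similar of exponent $s$* if $A=\bigcup_{i=1}^N\sigma_i(A)$, where $\sigma_i(y)=\theta y+u_i$, $0<\theta<1$, $N\ge2$ and $N\theta^s=1$. A closed cube is self-similar of exponent $k$.

**Lemma 3.1:** Let $A$ be self-similar of exponent $s$, let $r<\infty$ and $d>rs$, and let $\psi$ be $L$-Lipschitz on $E^k$. There is a bounded $C^r$ map $(b,a):E^d\to E^k\times E^1$ such that

(i) $a(z)\ge\psi(b(z))$ for all $z$;

(ii) for each $\varepsilon\in A$, some $z\in Q$ has $(b(z),a(z))=(\varepsilon,\psi(\varepsilon))$.

*Proof:* Since $d>rs$, we have $\theta N^{r/d}<1$. Replacing the $\sigma_i$ by all their compositions of a fixed large length, we may assume $\theta N^{r/d}<5^{-r}$. Put $\kappa=(2\lceil N^{1/d}\rceil+1)^{-1}$. Then $\kappa\ge N^{-1/d}/5$, so $\theta<\kappa^r$.

The interior of $Q$ contains $N$ disjoint closed cubes $\tau_i(Q)$, where each $\tau_i$ is a homothety of ratio $\kappa$. Choose $C^\infty$ functions $\beta_i$ with values in $[0,1]$, equal to 1 on $\tau_i(Q)$, and having disjoint supports in the interior of $Q$.

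For a word $\omega=i_1\cdots i_l$, possibly empty, put $\tau_\omega=\tau_{i_1}\circ\dots\circ\tau_{i_l}$, and define $\sigma_\omega$ likewise. Choose $y_\omega\in\sigma_\omega(A)$. With $\Delta=\operatorname{diam}A$, set
$$X_\omega=\big(y_\omega,\ \psi(y_\omega)+L\Delta\theta^{l-1}\big).$$
Since $|y_{\omega i}-y_\omega|\le\Delta\theta^l$, we have $|X_{\omega i}-X_\omega|=O(\theta^l)$. On the segment $[y_\omega,y_{\omega i}]$,
$$\psi\le\min\{\psi(y_\omega),\psi(y_{\omega i})\}+L\Delta\theta^l .$$
Both $X_\omega$ and $X_{\omega i}$ have at least this height. Therefore $[X_\omega,X_{\omega i}]$ lies in the epigraph of $\psi$.

Define
$$(b,a)=X_\emptyset+\sum_{l\ge0}\ \sum_{|\omega|=l}\ \sum_{i=1}^N (X_{\omega i}-X_\omega)\;\beta_i\circ\tau_\omega^{-1}.$$
For fixed $l$ the summands have disjoint supports, so their sum has derivatives of each order $q$ bounded by $C_q\theta^l\kappa^{-ql}$. Its $C^r$ norm is thus $O((\theta\kappa^{-r})^l)$, by interpolation between consecutive orders when $r$ is not an integer. Hence the series converges in $C^r$.

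Suppose that $z\in\tau_\omega(Q)$ for all prefixes $\omega$ of an infinite word. The series then telescopes to $\lim X_\omega=(y,\psi(y))$, where $y$ is the common point of the sets $\sigma_\omega(A)$. Every $y\in A$ arises in this way, which proves (ii).

For any other $z$, let $\omega$ be the longest word with $z\in\tau_\omega(Q)$, or the empty word if $z\notin Q$. The levels below $|\omega|$, together with $X_\emptyset$, sum to $X_\omega$. The levels above $|\omega|$ vanish, and at most one term of level $|\omega|$ is nonzero. So $(b(z),a(z))$ lies on a segment $[X_\omega,X_{\omega i}]$, and (i) follows. ∎

Let $v_1,\dots,v_{k+1}$ be the vertices of a simplex containing the unit ball, so that $\max_iv_i\cdot w\ge|w|$. With $(b,a)$ as above, put
$$F_i(z,\varepsilon)=a(z)+L\,v_i\cdot(\varepsilon-b(z)),\qquad i=1,\dots,k+1. \tag{4}$$
Then
$$\max_iF_i(z,\varepsilon)\ge\psi(b(z))+L|\varepsilon-b(z)|\ge\psi(\varepsilon), \tag{5}$$
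and for each $\varepsilon\in A$ equality holds throughout at some $z\in Q$.

**Corollary 3.2:** Under the assumptions of Lemma 3.1, there is a $C^r$ program $\hat P$ on $E^k$ with $\hat f^*\ge\psi$ everywhere and $\hat f^*=\psi$ on $A$. It has $k+3$ constraints, the parameter enters only their right-hand sides, and MFCQ holds at every feasible point.

*Proof:* Choose $c$ so that $T(\varepsilon)=c(1+|\varepsilon|^2)$ exceeds every $F_i(z,\varepsilon)$. Use the constraints
$$t\ge F_i(z,\varepsilon)\ \ (i=1,\dots,k+1),\qquad |z|^2\le d,\qquad t\le T(\varepsilon).$$
The assertions about $\hat f^*$ follow from (5). At a feasible point with $t<T(\varepsilon)$, the vector $(-z,M)$ verifies MFCQ for large $M$. If $t=T(\varepsilon)$, the first $k+1$ constraints are inactive and $(-z,-1)$ verifies it. ∎

Functions that are not locally Lipschitz require infinitely many such programs to be combined without losing compactness. Let $\varphi$ be continuous on $\Omega$. A *patch* for $\varphi$ consists of a compact set $A$, an open set $V$ with $A\subset V\subseteq\Omega$, and $C^r$ functions $F_1,\dots,F_m$ on $E^d\times V$, such that

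(a) $\max_iF_i(z,\varepsilon)\ge\varphi(\varepsilon)$ on $E^d\times V$;

(b) for each $\varepsilon\in A$, equality holds at some $z\in Q$.

**Lemma 3.3:** Let $1\le r\le\infty$. Suppose that countably many patches $(A_\alpha,V_\alpha,F^\alpha)$ for a continuous function $\varphi$, with the same $d$ and $m$, satisfy $\bigcup A_\alpha=\Omega$. Then $\varphi=\hat f^*$ for a weakly qualified $C^r$ program $\hat P$ with $m$ constraints. If the family $\{A_\alpha\}$ is locally finite in $\Omega$, the program is fully qualified.

*Proof:* Index the patches by positive integers. Choose disjoint open balls $B_\alpha$ in the unit ball of $E^d$, and closed cubes $Q_\alpha\subset B_\alpha$. After an affine change of $z$ in each patch, (b) holds with $Q_\alpha$ in place of $Q$. Put
$$Z_\alpha=\{(z,\varphi(\varepsilon),\varepsilon):z\in Q_\alpha,\ \varepsilon\in A_\alpha\},$$
$$U_\alpha=\{(z,t,\varepsilon):z\in B_\alpha,\ \varepsilon\in V_\alpha,\ |t-\varphi(\varepsilon)|<1\}.$$
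The sets $U_\alpha$ are open and disjoint, and $Z_\alpha\subset U_\alpha$ is compact.

Take a $C^\infty$ function $\chi_\alpha\ge0$ that is positive on $Z_\alpha$ and compactly supported in $U_\alpha$. Scale it so that each product $\chi_\alpha\cdot(t-F_i^\alpha)$, extended by zero, has $C^r$ norm at most $2^{-\alpha}$. If $r=\infty$, use the $C^\alpha$ norm instead.

Let $Z$ be the closure of $\bigcup Z_\alpha$ in $E^{d+1}\times\Omega$. Like any closed subset, it is the zero set of a $C^\infty$ function $W\ge0$. Define the $C^r$ functions
$$\hat g_i=\sum_\alpha\chi_\alpha\cdot(t-F_i^\alpha)-W,\qquad i=1,\dots,m.$$

Consider a feasible point. If some $\chi_\alpha$ is positive there, then $t\ge F_i^\alpha$ for every $i$, so $t\ge\varphi(\varepsilon)$ by (a). Otherwise $W=0$, so the point is in $Z$, and $t=\varphi(\varepsilon)$ by continuity of $\varphi$. In both cases
$$|z|\le1,\qquad \varphi(\varepsilon)\le t\le\varphi(\varepsilon)+1 .$$
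This gives local uniform compactness and $\hat f^*\ge\varphi$.

If $\varepsilon\in A_\alpha$, then (b) supplies a feasible point in $Z_\alpha$. Hence $\hat f^*=\varphi$, and each $\varepsilon$ has a solution at which some $\chi_\alpha$ is positive.

Now take any solution at which $\chi_\alpha>0$. By (a), $F_i^\alpha\ge t$ for some $i$, and for that index $0\le\hat g_i\le-W$. So $W$ attains its minimum value 0, and $\nabla W=0$. Every active index $i$ therefore has $t=F_i^\alpha$ and $\partial\hat g_i/\partial t=\chi_\alpha>0$. This is MFCQ.

Finally, if $\{A_\alpha\}$ is locally finite, then $Z=\bigcup Z_\alpha$. Some $\chi_\alpha$ is then positive at every feasible point, so MFCQ holds at every solution. ∎

**Theorem 3.4:** Let $r<\infty$ and $d>kr$. Every continuous function $\varphi$ on $\Omega$ that is everywhere calm from above is the optimal value of a weakly qualified $C^r$ program $\hat P$ with $d+1$ variables and $k+1$ constraints. If $\varphi$ is locally Lipschitz, the program can be taken fully qualified.

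*Proof:* Cover $\Omega$ by a countable, locally finite family of closed cubes $D$, each in the interior $V$ of a closed cube $D'\subset\Omega$. For $l=1,2,\dots$, form the Pasch-Hausdorff envelope
$$\psi_l(\varepsilon)=\max_{y\in D'}\,[\varphi(y)-l|y-\varepsilon|].$$
It is $l$-Lipschitz on $E^k$, and $\psi_l\ge\varphi$ on $D'$. Let $A_l=\{\varepsilon\in D:\psi_l(\varepsilon)=\varphi(\varepsilon)\}$, a compact set.

Fix $\varepsilon\in D$. Calmness from above and boundedness on $D'$ give an $l$ with $\varphi(y)\le\varphi(\varepsilon)+l|y-\varepsilon|$ for all $y\in D'$. Hence $\bigcup_lA_l=D$.

Apply Lemma 3.1 to $D$ and $\psi_l$. By (5), the functions (4), together with $A_l$ and $V$, form a patch for $\varphi$. Lemma 3.3, applied to these patches for all $D$ and $l$, proves the first assertion. If $\varphi$ is locally Lipschitz, then $A_l=D$ for some $l$. One patch for each cube suffices, and the resulting family is locally finite. ∎

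## 4. Restrictions on $f^*(\varepsilon)$

We return to $P(\varepsilon)$ and put
$$d=n-p-1 .$$
When $d\ge1$, each program of Section 3 becomes a program with $n$ variables and $p$ equalities on adjoining $p$ variables constrained to vanish. This preserves the optimal value and MFCQ.

For $1\le j\le k$, let $\Sigma_j$ be the set of $\varepsilon$ having a solution $x$ that satisfies MFCQ and $\dim\Gamma(x,\varepsilon)\ge j$. If $\dim\Gamma\le j-1$, the maximum in Lemma 2.3 is linear on a subspace of dimension $k-j+1$ orthogonal to $\Gamma-\Gamma$. Thus every weakly qualified program satisfies
$$K_j(f^*)\subseteq\Sigma_j. \tag{6}$$

**Lemma 4.1:** Let $P$ be a $C^r$ program with $r<\infty$.

(i) If $m\le j$, then $\Sigma_j$ is empty.

(ii) $\Sigma_j$ lies in a countable union of compact sets that are $\mathcal H^s$-null for every $s$ with $s>k-j$ and $s\ge k-j+d/r$.

*Proof:* Let $\varepsilon\in\Sigma_j$, with corresponding solution $x$, and let $I$ index the active inequalities. On $\Lambda$, the vector $\mu$ is an affine function of $\lambda$, because the rows of $\nabla_xh$ are independent. Since $\dim\Lambda\ge j\ge1$, the set $I$ is nonempty. Moreover,
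$$\sum_{i\in I}\lambda_i\,\nabla_xg_i\,\tilde y=\nabla_xf\,\tilde y$$
is a nontrivial affine equation on $\lambda_I$. Hence $j\le\dim\Lambda\le|I|-1\le m-1$, which proves (i).

Let $c=(g_I,h)$, and let $\rho$ be the rank of $\nabla_xc$ at $(x,\varepsilon)$. The vector $\tilde y$ annihilates $\nabla_xh$ but no active $\nabla_xg_i$. Therefore $p+1\le\rho\le n$.

Subtracting two multipliers shows that $(0,\gamma-\gamma')$ lies in the row space of the full Jacobian $\nabla c=(\nabla_xc,\nabla_\varepsilon c)$ for all $\gamma,\gamma'\in\Gamma$. So $\operatorname{rank}\nabla c\ge\rho+j$. Choose $\rho$ constraints with independent $x$-gradients, and enlarge this collection to a set $J$ of $\rho+j$ constraints of $c$ with independent full gradients. Then $(x,\varepsilon)$ belongs to
$$M_J=\{(x',\varepsilon')\in E^n\times\Omega: c_J=0,\ \operatorname{rank}\nabla c_J=|J|\},$$
a $C^r$ manifold of dimension $(k-j)+(n-\rho)$.

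Let $\pi:M_J\to E^k$ be the projection. At $(x,\varepsilon)$, the kernel of its differential is $\ker\nabla_xc_J\times\{0\}$, of dimension $n-\rho$. Its rank there is consequently $k-j$.

It follows that $\Sigma_j$ is covered by the finitely many sets
$$\pi\big(\{\text{points of }M_J\text{ where }\pi\text{ has rank at most }k-j\}\big),$$
where $J$ ranges over the sets of constraints for which $\rho=|J|-j$ lies in $[p+1,n]$. Each is a countable union of compact sets.

If $\rho<n$, Lemma 2.5, applied in countably many charts, makes this set null in dimension $k-j+(n-\rho)/r\le k-j+d/r$. If $\rho=n$, then $M_J$ has dimension $k-j$, so its image is null in every larger dimension. This proves (ii). ∎

A typical Lipschitz function has a much larger kink set. The following argument is in the spirit of Borwein and Wang [3]. Let $\mathcal X$ be the space of 1-Lipschitz functions on $E^k$, with the completely metrizable topology of locally uniform convergence.

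**Lemma 4.2:** For all $\varphi$ in a residual subset of $\mathcal X$, the set $K_k(\varphi)$ is residual in $E^k$.

*Proof:* Let $O_l(\varphi)$ be the open set of $\varepsilon$ such that, for some $s\in(0,1/l)$,
$$\min_{|v|=1}\varphi(\varepsilon+sv)>\varphi(\varepsilon)+s/2 .$$
For an open ball $B$ with center $\varepsilon_0$, the set of $\varphi$ for which $O_l(\varphi)$ meets $B$ is open in $\mathcal X$. It is also dense. Indeed, given $\varphi\in\mathcal X$ and $\delta>0$, the function
$$\min\{\varphi(\varepsilon),\ \varphi(\varepsilon_0)-\delta+|\varepsilon-\varepsilon_0|\}$$
belongs to $\mathcal X$, is within $\delta$ of $\varphi$, and equals its second entry for $|\varepsilon-\varepsilon_0|\le\delta/2$.

Intersecting over $l$ and a countable base of balls, we find a residual set of $\varphi$ for which every $O_l(\varphi)$ is dense. At a point of $\bigcap_lO_l(\varphi)$, inequality (2) on the line spanned by a unit vector $v$ would require both $\xi\cdot v\ge1/2$ and $-\xi\cdot v\ge1/2$. Such a point is therefore in $K_k(\varphi)$. ∎

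The principal result now follows.

**Theorem 4.3:** Fix a nonempty open set $\Omega\subseteq E^k$ and $1\le r\le\infty$. For $C^r$ programs with $n$ variables, $m$ inequalities and $p$ equalities, the following are equivalent.

(i) $r<\infty$, $n-p>kr+1$ and $m\ge k+1$.

(ii) The optimal value functions of the weakly qualified programs are exactly the continuous functions on $\Omega$ that are everywhere calm from above.

(iii) The optimal value functions of the fully qualified programs are exactly the locally Lipschitz functions on $\Omega$.

Moreover, $\mathcal X$ has a residual subset, independent of $n,m,p,r$, no member of which agrees on a nonempty open set with the optimal value of a weakly qualified program violating (i).

*Proof:* Under (i) we have $d>kr$. Lemma 2.4 and Theorem 3.4 then give (ii) and (iii), after adjoining $p$ variables and repeating a constraint if $m>k+1$.

Suppose that a weakly qualified program violates (i). We claim that $\Sigma_k$ is meager. If $m\le k$, it is empty. Otherwise $d\le kr$, where we replace $r=\infty$ by a large finite value if necessary. Lemma 4.1, with $j=s=k$, then covers $\Sigma_k$ by countably many compact sets of Lebesgue measure zero. These are nowhere dense, which proves the claim.

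By (6), $K_k(f^*)$ is meager. Membership in a kink set is a local property, so $f^*$ cannot agree on a nonempty open set with a function from Lemma 4.2. This proves the last assertion, and shows that (ii) and (iii) both fail when (i) does. ∎

The dimension count is sharp for each $j$.

**Theorem 4.4:** Let $1\le r<\infty$, $d=n-p-1\ge1$ and $1\le j\le k$.

(i) For a weakly qualified $C^r$ program, $K_j(f^*)$ is null for $\mathcal H^{k-j+d/r}$.

(ii) For a fully qualified $C^r$ program, $f^*$ is strictly differentiable outside a set that is null for $\mathcal H^{k-1+d/r}$.

(iii) If $0<s<\min(j,d/r)$, there is a $C^r$ program on $E^k$ with $n$ variables, $p$ equalities and $j+3$ inequalities, satisfying MFCQ at every feasible point, for which $K_j(f^*)$ has Hausdorff dimension at least $k-j+s$.

*Proof:* Part (i) follows from (6) and Lemma 4.1.

For (ii), let $Y$ be the set where $f^*$ has two distinct supergradients. Suppose that $\varepsilon\notin\Sigma_1\cup Y$. For each $x\in S(\varepsilon)$, the set $\Gamma(x,\varepsilon)$ is a single vector, which is a supergradient by Lemma 2.3. All these vectors coincide. By Lemma 2.4 the generalized gradient is a singleton, so $f^*$ is strictly differentiable at $\varepsilon$ [4, Proposition 2.2.4].

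It remains to bound $Y$, for which the argument is standard. For each $\varepsilon\in Y$ there are distinct rational vectors $q,q'$ and an integer $l$ such that
$$f^*(\varepsilon+w)-f^*(\varepsilon)\le\min(q\cdot w,\,q'\cdot w)+\tfrac14|q-q'||w|\qquad(|w|<1/l).$$
Suppose that $\varepsilon$ and $\varepsilon+w$ admit the same triple $(q,q',l)$, and that $|w|<1/l$. Adding their inequalities gives $|(q-q')\cdot w|\le\frac12|q-q'||w|$. Thus $Y$ is covered by countably many Lipschitz graphs over subsets of hyperplanes, and it is null in every dimension above $k-1$. Together with Lemma 4.1, this proves (ii).

For (iii), put $\theta=2^{-j/s}<1/2$. Let $G\subset[0,1]$ be the Cantor set satisfying $G=\theta G\cup(\theta G+1-\theta)$. Then $A=G^j\subset E^j$ is self-similar of exponent $s$ and has Hausdorff dimension $s$.

Apply Corollary 3.2, with $j$ parameters, to $\psi=\operatorname{dist}(\cdot,A)$. Adjoin $p$ variables as before, and $k-j$ parameters on which the data do not depend. Then
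$$f^*=0\ \text{ on }A\times E^{k-j},\qquad f^*(\varepsilon)\ge\operatorname{dist}(\varepsilon_i,G)\ \text{ for all }\varepsilon\text{ and all }i\le j .$$

Let $\varepsilon\in A\times E^{k-j}$, and suppose that (2) holds for $f^*$ on a subspace of dimension $k-j+1$. That subspace contains a vector $v$ with $v_i\ne0$ for some $i\le j$. Since $\varepsilon$ minimizes $f^*$, we have $\xi\cdot v=0$. Hence $\operatorname{dist}(\varepsilon_i+\tau v_i,G)=o(|\tau|)$.

But for every $l$, the point $\varepsilon_i$ is within $\theta^l$ of the midpoint of a gap of $G$ of length $(1-2\theta)\theta^l$. This is a contradiction. So $K_j(f^*)$ contains $A\times E^{k-j}$, which has dimension $k-j+s$. ∎

Since $f^*$ is not differentiable at points of $K_1(f^*)$, part (iii) also shows that the dimension bound in (ii) cannot be lowered below $\min\{k,\,k-1+d/r\}$.

**Corollary 4.5:** Let $n-p\ge2$ and $1\le r<\infty$. Every fully qualified $C^r$ program with $n$ variables and $p$ equalities has an almost everywhere strictly differentiable optimal value if and only if $n-p\le r+1$. Otherwise the optimal value can be nowhere strictly differentiable.

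*Proof:* If $d\le r$, apply Theorem 4.4(ii). If $d>r$, take a measurable subset of $E^1$ such that both it and its complement have positive measure in every interval. An indefinite integral of its indicator is Lipschitz and has each of the derivatives 0 and 1 on a dense set. It is therefore nowhere strictly differentiable. Apply Theorem 3.4 to this function of one parameter, and adjoin the remaining variables and parameters. ∎

## 5. Concluding Remarks, an Example, and Extensions

For $C^\infty$ data, Theorem 4.4 says that a fully qualified program has a differentiable optimal value outside a set of dimension at most $k-1$. Under the hypothesis of [7], which concerns only one solution, the situation is quite different. Baire's theorem, applied to the sets $A_l$ in the proof of Theorem 3.4, shows that $f^*$ is locally Lipschitz on a dense open set. The following example shows that no modulus of continuity can be guaranteed outside that set.

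Let $Y\subset E^k$ be any nonempty compact nowhere dense set, possibly of positive measure. Let $\eta$ be a positive nondecreasing function on $(0,\infty)$ with $\eta(0+)=0$.

At stage $l=1,2,\dots$, choose finitely many disjoint closed balls within distance $1/l$ of $Y$. They are to miss $Y$ and all earlier balls, and each point of $Y$ is to lie within $1/l$ of one of their centers. On each ball of stage $l$, let $\varphi$ be a nonpositive $C^\infty$ bump, supported in its interior, with minimum $-\sqrt{\eta(1/l)}$ at the center. Put $\varphi=0$ elsewhere.

Then $\varphi$ is continuous, vanishes on $Y$, and is $C^\infty$ off $Y$. With $d=m=1$, one patch is $(Y,E^k,F=0)$. Further patches are $(D,E^k\setminus Y,F=\varphi)$, for countably many closed cubes $D$ whose union is $E^k\setminus Y$. Lemma 3.3 gives a weakly qualified $C^\infty$ program, with two variables and one constraint, whose optimal value is $\varphi$. Evaluating at the centers of the balls gives
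$$\limsup_{w\to0}\frac{|f^*(\varepsilon+w)-f^*(\varepsilon)|}{\eta(|w|)}=\infty\qquad\text{for every }\varepsilon\in Y .$$

When $r>1$, condition (1) is needed even to produce all continuously differentiable functions.

**Proposition 5.1:** There is a $C^1$ function on $E^k$ that agrees on no nonempty open set with the optimal value of any weakly qualified $C^r$ program for which $r>1$ and (1) fails.

*Proof:* Repeat the proof of Lemma 4.2 in the Banach space of bounded $C^1$ functions with bounded gradient. Now let $O_l(\varphi)$ consist of the $\varepsilon$ such that, for some $s\in(0,1/l)$,
$$\min_{|v|=1}\,[\varphi(\varepsilon+sv)+\varphi(\varepsilon-sv)-2\varphi(\varepsilon)]>s^{1+1/l}. \tag{7}$$
For density, subtract $\delta s\,\beta((\varepsilon-\varepsilon_0)/s)$ from $\varphi$, where $\beta$ is a fixed bump supported in the unit ball with $\beta(0)=1$. The change has norm $O(\delta)$. It makes the left side of (7) at $\varepsilon_0$ equal to $2\delta s+o(s)$, which suffices for small $s$. We obtain a $\varphi$ for which $\bigcap_lO_l(\varphi)$ is residual.

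Suppose that $f^*=\varphi$ on a nonempty open set. As in Theorem 4.3, $\Sigma_k$ is meager, so this open set contains a point $\varepsilon\in\bigcap_lO_l(\varphi)$ outside $\Sigma_k$. Take a solution $x$ satisfying MFCQ, a vector $\gamma\in\Gamma(x,\varepsilon)$, and a unit vector $v$ orthogonal to $\Gamma-\Gamma$.

Put $r'=\min(r,2)>1$. If $y$ solves (3), then $x+sy$ violates the constraints of $P(\varepsilon+sv)$ by $O(s^{r'})$. Under MFCQ, the distance to the feasible region is at most a constant times the violation, uniformly near $(x,\varepsilon)$ [14]. The same reasoning applies to $-v$, so
$$f^*(\varepsilon\pm sv)\le f^*(\varepsilon)\pm s\,\gamma\cdot v+O(s^{r'}).$$
Adding these two inequalities contradicts (7) for large $l$. ∎

Finally, [7] permits an abstract constraint $x\in C(\varepsilon)$. Our constructions do not need one. Lemmas 2.3 and 4.1 use only the behavior of the problem near a solution satisfying MFCQ. Condition (1) therefore remains necessary in the presence of $C$, provided that for each $\varepsilon$ some such solution $x$ has $(x,\varepsilon)$ in the interior of the graph of $C$. When (1) fails, and in particular for $C^\infty$ data, we have obtained necessary conditions only. A complete description of the optimal value functions in that range is not attempted here.
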